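\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\IS}{I_{Stein}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\hn}[1]{\left\|#1\right\|_{\cH}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\algname}[1]{\textsf{#1}}

\title{Inertial Stein Variational Gradient Descent\\ and the Query Complexity of the Stein Fisher Information}
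\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Stein Variational Gradient Descent (\algname{SVGD}) are usually stated in terms of the Stein Fisher information. They grow at least linearly with the initial Kullback--Leibler divergence $K_0$, and the best finite particle guarantee spends order $\varepsilon^{-3}$ score evaluations to reach accuracy $\varepsilon$. Sun and Richt\'arik showed that importance weights remove $K_0$ in continuous time with infinitely many particles. We determine, up to logarithms, what an implementable algorithm can achieve. We propose \emph{inertial} \algname{SVGD}, which evaluates the score once per particle. For every $L$-smooth potential on $\R^d$ and every bounded smooth kernel of bandwidth at least $L^{-1/2}$, its first $N$ particles have expected Stein Fisher information $O(LK_0/N^2+Ld\log(eN)/N)$. No convexity, isoperimetry or tail condition is needed, and the scores may be noisy. Once $N\ge K_0/d$, this matches the worst case error of $N$ exact independent samples up to the logarithm. In the population limit, inertia improves the rate after $T$ iterations from $1/T$ to $1/T^2$. We also prove a lower bound for all randomized particle methods. For the standard radial kernels, in dimension at least polylogarithmic, the optimal number of queries and particles is $\widetilde\Theta\big(\sqrt{LK_0/\varepsilon}+Ld/\varepsilon\big)$.
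\end{abstract}

\section{Introduction}

A basic computational problem in Bayesian inference is to represent a posterior distribution
$$\pi(x)\propto e^{-V(x)},\qquad V:\R^d\to\R,$$
by finitely many points. The expensive operation is typically the evaluation of the score $-\nabla V$, which may require a pass over a data set or the solution of a differential equation. We call such an evaluation a \emph{query}.

Stein Variational Gradient Descent (\algname{SVGD}) \cite{LW16} produces the points by simulating interacting particles. Its progress is measured by the Stein Fisher information $\IS(\cdot\mid\pi)$, also called the squared kernel Stein discrepancy. With infinitely many particles and in continuous time, \algname{SVGD} dissipates the Kullback--Leibler divergence at the rate $\IS$ \cite{Liu17}. Therefore
\begin{equation}\label{eq:classical}
\frac1T\int_0^T\IS(\rho_t\mid\pi)\,dt\le\frac{K_0}{T},\qquad K_0:=\KL(\rho_0\mid\pi).
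\end{equation}
Most of the non-asymptotic theory of \algname{SVGD} consists of discretizations of \eqref{eq:classical}, and it inherits the factor $K_0$. This factor is often of order $d$, and it is far larger after a poor initialization.

Sun and Richt\'arik \cite{SR22} set out to remove it. They multiplied the \algname{SVGD} velocity by $(\pi/\rho_t)^\beta$ and proved that, for $\beta=-1/2$, the right hand side of \eqref{eq:classical} can be replaced by $4/T$. Their discrete time bound concerns the population limit and contains constants that depend on the trajectory, so it leaves open whether any algorithm enjoys such a gain. The underlying question is the following.

\begin{quote}
\emph{How many queries are needed to produce particles with Stein Fisher information at most $\varepsilon$, and how must this number depend on the initialization and on the target?}
\end{quote}

\subsection{Summary of contributions}

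We answer this question up to logarithmic factors. The idea is to use the \algname{SVGD} field as an acceleration. The velocity is then the sum of all past \algname{SVGD} fields, so its squared norm is, up to normalization, the Stein Fisher information of all past particles taken together. An energy inequality keeps this norm small.

\begin{itemize}
\item \textbf{Acceleration without convexity.} Along the inertial flow, the time averaged distribution satisfies $\IS\le 2K_0/T^2$ (Proposition~\ref{prop:flow}). The rate $1/T^2$ survives discretization in the population limit, with constants independent of the dimension (Theorem~\ref{thm:population}). The best rate known for population limit \algname{SVGD} under these assumptions is $1/T$.

\item \textbf{An algorithm with one query per particle.} Our main result, Theorem~\ref{thm:main}, concerns a fully discrete method, \algname{I-SVGD}. With $N$ queries in total it produces $N$ equally weighted particles whose empirical measure satisfies
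$$\E\,\IS(\mu_N\mid\pi)=O\Big(\frac{LK_0}{N^2}+\frac{Ld\log(eN)+\kappa d+\sigma^2}{N}\Big).$$
Here $L$ is a one-sided smoothness constant of $V$, $\kappa^{-1/2}$ is the bandwidth of the kernel and $\sigma^2$ is the variance of the gradient oracle. No other property of $\pi$ enters. The dependence of the number of queries on the accuracy drops from $\varepsilon^{-3}$ to $\varepsilon^{-1}\log(1/\varepsilon)$.

\item \textbf{A matching lower bound.} For radial kernels with $\kappa\asymp L$ and $d\gtrsim\log^2(eQ)$, the minimax error with $Q$ queries and $N\le Q$ weighted particles is
$$\widetilde\Theta\Big(\frac{LK_0}{QN}+\frac{Ld}{N}\Big)$$
(Corollary~\ref{cor:sub} and Theorem~\ref{thm:lower}). Thus the initial divergence costs an additive $\sqrt{LK_0/\varepsilon}$ queries, and no choice of importance weights avoids this cost. When $K_0\le d$, the complexity is $\Theta(Ld/\varepsilon)$ with no logarithm.
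\end{itemize}

\subsection{Related works}

Descent lemmas for population limit \algname{SVGD} were proved in \cite{Liu17,Korba20,Salim22}. The recent analysis of Liu, Ghosh, Lu and Nowicki \cite{LGLN26} needs only one-sided smoothness and gives the rate $K_0/T+K_0^2/T^2$. For finitely many particles, Shi and Mackey \cite{SM23} obtained the rate $1/\log\log N$. Das and Nagaraj \cite{DN23} introduced a variant that reaches $\IS\le\varepsilon$ with $O(d^4/\varepsilon^6)$ queries on sub-Gaussian targets. Banerjee, Balasubramanian and Ghosal \cite{BBG25} proved the rate $1/N$ for time averaged \algname{SVGD}. In \cite{LGLN26} this rate is reached for smooth potentials after $N^2$ iterations, that is, after $N^3$ queries. Stein points \cite{Chen18,Chen19} attain the rate $\log N/N$, but they rely on global optimization or on an ergodic Markov chain, and their constants depend on the target.

For the ordinary Fisher information, which dominates $\IS$, the upper bounds in \cite{BCESZ22,CW26} are at least of order $LK_0/\varepsilon$ queries for a single sample. Chewi, Gerber, Lee and Lu \cite{CGLL23} proved lower bounds in that setting by a reduction from the search for stationary points, and we follow this strategy. The optimal lower bound for stationary points is due to Carmon, Duchi, Hinder and Sidford \cite{CDHS20}, and it is now known in fixed dimension \cite{GD7,OP26}. We need hard instances whose Gibbs measures have controlled $K_0$, so we give a short construction. We do not claim the resulting optimization bound as new.

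Several ingredients of our method have precedents. The inertial flow is a mean field, kernel version of the thermostats of Nos\'e and Hoover, in the general form of \cite{KBB90}. Momentum versions of \algname{SVGD} appear in \cite{WL22,SL25}. There the momentum travels with the particles, whereas ours is accumulated in a fixed Hilbert space. Ye, Ren and Liu \cite{YRL20} added the \algname{SVGD} field of past samples to Langevin dynamics. Zhang and Cutkosky \cite{ZC24} used a memoryless random step length to turn an expected directional derivative into an exact difference of function values. We apply this device to the $\operatorname{KL}$-divergence.

\section{Preliminaries}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, $\cP_2(\R^d)$ for the probability measures with finite second moment, and $\Phi_\#\rho$ for the push-forward of $\rho$ by $\Phi$. Let $Z=\int e^{-V}dx$ and $\Ent(\rho)=-\int\rho\log\rho\,dx$. Since $\pi$ is fixed, we abbreviate
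$$D(\rho):=\KL(\rho\mid\pi)=\int V\,d\rho-\Ent(\rho)+\log Z .$$
A \emph{geometric} variable $J$ satisfies $\mathbb P(J=j)=(1-q)q^j$ for $j=0,1,\dots$, and its mean is $q/(1-q)$.

\subsection{Assumptions}

All our upper bounds use the next two assumptions and no others. The first is the upper half of $L$-smoothness, as in the population analysis of \cite{LGLN26}. It holds whenever $\nabla V$ is $L$-Lipschitz.

\begin{assumption}\label{asp:V}
$V$ is continuously differentiable, $Z<\infty$, and for some $L>0$,
$$V(y)\le V(x)+\inner{\nabla V(x)}{y-x}+\tfrac L2\norm{y-x}^2\qquad\forall x,y\in\R^d .$$
\end{assumption}

The second is the usual boundedness of the kernel and of its mixed derivative.

\begin{assumption}\label{asp:k}
The kernel $k\in C^2(\R^d\times\R^d)$ is positive semidefinite, and for some $\kappa>0$,
$$k(x,x)\le1,\qquad \nabla_x\nabla_y^\top k(x,y)\big|_{y=x}\preceq\kappa I_d\qquad\forall x\in\R^d .$$
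\end{assumption}

The Gaussian kernel $e^{-\kappa\norm{x-y}^2/2}$ and the inverse multiquadric kernel $(1+\kappa\norm{x-y}^2)^{-1/2}$ are examples. We do not require translation invariance or decay.

\subsection{Background on \algname{SVGD}}

Let $\cH_0$ be the reproducing kernel Hilbert space of $k$, and let $\cH=\cH_0^d$. For $x\in\R^d$ and $\mu\in\cP_2(\R^d)$, define
$$\xi_x:=-\nabla V(x)\,k(x,\cdot)+\nabla_xk(x,\cdot)\in\cH,\qquad v(\mu):=\int\xi_x\,d\mu(x)\in\cH .$$
By the reproducing property,
\begin{equation}\label{eq:stein}
\inner{g}{\xi_x}_\cH=\operatorname{div}g(x)-\inner{\nabla V(x)}{g(x)}\qquad\forall g\in\cH .
\end{equation}
One step of \algname{SVGD} replaces $\mu$ by $(I+\gamma v(\mu))_\#\mu$.

\begin{definition}[Stein Fisher information]
For $\mu\in\cP_2(\R^d)$, let $\IS(\mu\mid\pi):=\hn{v(\mu)}^2$.
\end{definition}

For a regular density, integration by parts turns this into
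$$\iint k(x,y)\inner{\nabla\log\tfrac\mu\pi(x)}{\nabla\log\tfrac\mu\pi(y)}d\mu(x)\,d\mu(y),$$
which is the expression used in \cite{SR22}. Our form also makes sense for empirical measures. As a benchmark, take $\pi=\cN(0,I_d/L)$ and either of the two kernels above. The empirical measure of $N$ exact independent samples then has expected Stein Fisher information $(L+\kappa)d/N$.

\section{Population dynamics of inertial \algname{SVGD}}

This section treats infinitely many particles. The proofs for this and the following sections are in Appendix~\ref{app:proofs}.

\subsection{The inertial flow}

\begin{definition}[Inertial \algname{SVGD} flow]
Let $\rho_0\in\cP_2(\R^d)$ satisfy $D(\rho_0)<\infty$. A solution of the inertial flow is a $C^1$ curve $(g_t)$ in $\cH$ such that
\begin{equation}\label{eq:flow}
\frac{\partial\rho_t}{\partial t}+\operatorname{div}(\rho_tg_t)=0,\qquad\frac{dg_t}{dt}=v(\rho_t),\qquad g_0=0 .
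\end{equation}
The first equation means that $\rho_t$ is the push-forward of $\rho_0$ by the flow map of $(g_t)$.
\end{definition}

\begin{proposition}\label{prop:flow}
Every solution of \eqref{eq:flow} satisfies $D(\rho_t)+\frac12\hn{g_t}^2=D(\rho_0)$. Consequently, the average $\bar\rho_T=\frac1T\int_0^T\rho_t\,dt$ satisfies
$$\IS(\bar\rho_T\mid\pi)=\frac{\hn{g_T}^2}{T^2}\le\frac{2\KL(\rho_0\mid\pi)}{T^2}.$$
\end{proposition}

The distribution $\rho_t$ need not converge. Since $v$ is linear in the measure, the errors made at different times cancel in the average. Rates in continuous time depend on the choice of clock, so we use Proposition~\ref{prop:flow} only as a guide. The issue is whether the gain persists when queries are counted.

\subsection{A descent lemma for long steps}

A field $g$ built from past queries can be followed for many steps at no further query cost. If we stop after a geometric number of steps, the correlation of $g$ with the \algname{SVGD} field \emph{at the stopping point} is controlled by the change in divergence along the whole path.

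\begin{lemma}[Descent lemma]\label{lem:descent}
Let $\nu_0\in\cP_2(\R^d)$ with $D(\nu_0)<\infty$, let $g\in\cH$, and let $h>0$ satisfy $h\sqrt\kappa\hn g\le\frac12$. Put $\nu_{j+1}=(I+hg)_\#\nu_j$ and $\Lambda=\kappa+L/2$. Then
\begin{equation}\label{eq:onestep}
D(\nu_1)\le D(\nu_0)-h\inner g{v(\nu_0)}_\cH+\Lambda h^2\hn g^2 .
\end{equation}
Moreover, let $\gamma>0$ be arbitrary, let $J$ be geometric with mean $\gamma/h$, and let $\bar\nu=\sum_j\mathbb P(J=j)\nu_j$. Then
\begin{equation}\label{eq:longstep}
\gamma\inner g{v(\bar\nu)}_\cH\le D(\nu_0)-\E D(\nu_J)+\gamma h\Lambda\hn g^2 .
\end{equation}
\end{lemma}

Inequality \eqref{eq:onestep} is the standard one \cite{Liu17,Korba20,Salim22,LGLN26}. The point of \eqref{eq:longstep} is that $\gamma$ is unrestricted, while the error term vanishes with $h$.

We now discretize \eqref{eq:flow}. Fix $T\ge1$ and $\gamma>0$, and put $h=\gamma/T$ and $g_0=0$. For $n=1,\dots,T$, let $\tilde\rho_n$ be the mixture $\bar\nu$ of Lemma~\ref{lem:descent} for $\nu_0=\rho_{n-1}$ and $g=g_{n-1}$, and set
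\begin{equation}\label{eq:population}
g_n=g_{n-1}+v(\tilde\rho_n),\qquad\rho_n=\big(I+\gamma v(\tilde\rho_n)\big)_\#\tilde\rho_n .
\end{equation}
Like population limit \algname{SVGD}, this scheme computes one field $v(\cdot)$ per iteration.

\begin{theorem}[Population limit]\label{thm:population}
Let $\rho_0\in\cP_2(\R^d)$ satisfy $\KL(\rho_0\mid\pi)\le K$, and choose $\gamma=(2L+4\kappa+64\kappa K)^{-1}$. Then
$$\IS\Big(\frac1T\sum_{n=1}^T\tilde\rho_n\;\Big|\;\pi\Big)\le\frac{8K(L+2\kappa+32\kappa K)}{T^2}.$$
\end{theorem}

\section{The \algname{I-SVGD} algorithm}

Algorithm~\ref{alg} replaces the population by one moving particle. At each iteration the particle is perturbed by Gaussian noise. It then follows the \algname{SVGD} field of all previously deposited particles for a geometric number of steps, and deposits a new particle where it stops. Only there is the score evaluated.

We allow a stochastic oracle. Conditionally on the past and on the query point $x_n$, it returns a vector $G_n$ with
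$$\E G_n=\nabla V(x_n),\qquad\E\norm{G_n-\nabla V(x_n)}^2\le\sigma^2 .$$

\begin{algorithm}[h]
\caption{Inertial Stein Variational Gradient Descent (\algname{I-SVGD})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $y_0\in\R^d$ and the constants $L,\kappa$. Set $\gamma=1/(4L)$ and $g_0=0$.
\For{$n=1,\dots,N$}
\State $h_n=d\big/\big(\hn{g_{n-1}}^2+\kappa d^2\big)$
\State Draw $x\sim\cN(y_{n-1},I_d/L)$ and an independent geometric $J_n$ with mean $\gamma/h_n$
\State Repeat $J_n$ times: $x\leftarrow x+h_ng_{n-1}(x)$ \Comment{no queries}
\State Set $x_n=x$ and query $G_n$ at $x_n$
\State $g_n=g_{n-1}-G_nk(x_n,\cdot)+\nabla_{x}k(x_n,\cdot)$
\State Option I: $y_n=x_n-G_n/L$. \quad Option II: $y_n=y_0$.
\EndFor
\State \textbf{Return:} $\mu_N=\frac1N\sum_{n=1}^N\delta_{x_n}$.
\end{algorithmic}
\end{algorithm}

The field $g_n$ is stored through the pairs $(x_i,G_i)_{i\le n}$, and its squared norm is an explicit double sum of kernel evaluations. With exact gradients, $\IS(\mu_n\mid\pi)=\hn{g_n}^2/n^2$, so the algorithm knows its own error. Its parameters do not depend on $N$, $K_0$ or $\sigma$.

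\subsection{Non-asymptotic analysis for \algname{I-SVGD}}

The first particle has law $\rho_0=\cN(y_0,I_d/L)$. From now on $K_0=\KL(\rho_0\mid\pi)$ refers to this distribution.

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{asp:V} and~\ref{asp:k} hold. For every $N\ge1$, Algorithm~\ref{alg} with Option I satisfies
\begin{equation}\label{eq:main}
\E\,\IS(\mu_N\mid\pi)\le\frac{32LK_0}{N^2}+\frac{36Ld\log(eN)+16\kappa d+22\sigma^2}{N}.
\end{equation}
With Option II it satisfies
\begin{equation}\label{eq:main2}
\E\,\IS(\mu_N\mid\pi)\le\frac{16LK_0+8(L+\kappa)d+4\sigma^2}{N}.
\end{equation}
\end{theorem}

The proof follows the energy $\hn{g_n}^2+8L\,D(\cN(y_n,I_d/L))$. Two effects are absent from the flow. First, a deposited particle adds a term of order $\norm{\nabla V(x_n)}^2$ to the energy. In Option I the gradient step pays for it. Second, recentering the Gaussian at the observed position discards the entropy gained in transport. That entropy grows only logarithmically with the distance travelled, which explains the factor $\log(eN)$. The particle system is never compared with its population limit.

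If fewer particles than queries are wanted, one can subsample.

\begin{corollary}\label{cor:sub}
Run Option I for $Q$ iterations. Let $\hat\mu$ be the empirical measure of $N\le Q$ independent draws from $\mu_Q$. Then, for a universal constant $C$,
$$\E\,\IS(\hat\mu\mid\pi)\le C\Big(\frac{LK_0}{QN}+\frac{Ld\log(eQ)+\kappa d+\sigma^2}{N}\Big).$$
\end{corollary}

\begin{remark}[Arithmetic cost]
We have $\E J_n=\gamma(\E\hn{g_{n-1}}^2/d+\kappa d)$. Suppose, for example, that $\kappa\le L$, $\sigma^2\le Ld$ and $N\ge\max(d,K_0/d)$. For Option I, estimate \eqref{eq:energybound} below gives $\E J_n=O(N\log(eN))$. The whole run then uses $O(N^3\log(eN))$ evaluations of $k$ and its derivatives in expectation. The $N^2$ iterations of \algname{SVGD} in \cite{LGLN26} use order $N^4$.
\end{remark}

\section{Lower bounds}

We consider radial kernels
\begin{equation}\label{eq:radial}
k(x,y)=\int_{[0,\infty)}e^{-sL\norm{x-y}^2/2}\,d\omega(s),
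\end{equation}
where $\omega$ is a fixed probability measure with $0<\int s\,d\omega<\infty$. They satisfy Assumption~\ref{asp:k} with $\kappa=L\int s\,d\omega$. The class contains the Gaussian, the inverse multiquadric and the twice differentiable Mat\'ern kernels.

A \emph{$(Q,N)$-method} is a randomized algorithm that makes at most $Q$ adaptive queries and returns a probability measure with at most $N$ atoms. Each query reveals $V$ and all its derivatives at one point, without noise. The atoms need not have been queried, their weights are arbitrary nonnegative numbers summing to one, and computation is free. Let $\mathcal V(d,L,K)$ be the class of smooth potentials on $\R^d$ with $L$-Lipschitz gradient and $\KL(\cN(0,I_d/L)\mid\pi)\le K$.

\begin{theorem}[Lower bound]\label{thm:lower}
For the kernel \eqref{eq:radial} there are $c,C>0$, depending only on $\omega$, with the following property. Let $L>0$, $K\ge0$, $1\le N\le Q$ and $d\ge C\log^2(eQ)$. For every $(Q,N)$-method there is $V\in\mathcal V(d,L,K)$ on which its output $\mu$ satisfies
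$$\E\,\IS(\mu\mid\pi)\ge c\Big(\frac{LK}{QN\log^3(eQ)}+\frac{Ld}{N}\Big).$$
\end{theorem}

This matches Corollary~\ref{cor:sub} up to logarithms. The link with optimization is the next lemma. It says that, in dimension larger than $\log N$, the scores at $N$ atoms cannot cancel much better than independent vectors do.

\begin{lemma}\label{lem:atoms}
For the kernel \eqref{eq:radial} there are $c,C>0$, depending only on $\omega$, such that the following holds. If $\nabla V$ is $L$-Lipschitz, $d\ge C\log(2N)$, and $\mu$ is a probability measure supported on $\{x_1,\dots,x_N\}$, then
$$\IS(\mu\mid\pi)\ge\frac cN\Big(Ld+\min_i\norm{\nabla V(x_i)}^2\Big).$$
\end{lemma}

Combining the two theorems answers the question of the introduction.

\begin{corollary}[Complexity]\label{cor:complexity}
Fix a kernel \eqref{eq:radial} and let $0<\varepsilon\le Ld$. Let $N_\star$ be the least $N$ for which some $(N,N)$-method has $\E\,\IS\le\varepsilon$ on all of $\mathcal V(d,L,K)$. Put $M=\sqrt{LK/\varepsilon}+Ld/\varepsilon$. There are $c,C>0$, depending only on $\omega$, such that for $d\ge C\log^2(eM)$,
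$$\frac{cM}{\log^{3/2}(eM)}\le N_\star\le CM\log(eM).$$
If in addition $K\le d$, then $cLd/\varepsilon\le N_\star\le CLd/\varepsilon$.
\end{corollary}

\begin{remark}[Importance weights]
The \algname{$\beta$-SVGD} algorithm of \cite{SR22}, run with $N$ particles for $T$ iterations, is an $(NT,N)$-method. Suppose $d\ge C\log^2(eNT)$. Whatever $\beta$, the step sizes and the weight estimator are, accuracy $\varepsilon$ on $\mathcal V(d,L,K)$ requires $T\log^3(eNT)\ge cLK/(N^2\varepsilon)$. So the independence of the initialization enjoyed by the \algname{$\beta$-SVGD} flow does not extend to the query complexity of its particle implementations.
\end{remark}

\section{Conclusion}

Particles with Stein Fisher information $\varepsilon$ can be computed with $\widetilde O(\sqrt{LK_0/\varepsilon}+Ld/\varepsilon)$ queries for every smooth target. For radial kernels this is optimal outside very low dimensions. The initial divergence cannot be eliminated, but it enters only additively and through its square root.

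These results concern the Stein Fisher information. For the inverse multiquadric kernel and distantly dissipative targets with Lipschitz score, it controls weak convergence \cite{GM17}. We make no claim about total variation or about the weights of well separated modes. The upper bounds are for the inertial method and not for the original \algname{SVGD} iteration. It remains open whether the logarithms can be removed when $K_0\gg d$, and what the complexity is when the output may have many more atoms than there are queries.

\appendix

\section{Calculus}\label{app:calculus}

We collect some standard consequences of the two assumptions.

\paragraph{Growth of $V$.} For every $x$, Assumption~\ref{asp:V} gives
$$Z\ge e^{-V(x)}\int e^{-\inner{\nabla V(x)}\theta-L\norm\theta^2/2}\,d\theta\ge e^{-V(x)}\int e^{-L\norm\theta^2/2}\,d\theta .$$
Hence $V$ is bounded below. Taking $y=x-\nabla V(x)/L$ in Assumption~\ref{asp:V} gives $\norm{\nabla V(x)}^2\le2L(V(x)-\inf V)$. So $V$ grows at most quadratically and $\nabla V$ at most linearly. In particular, $\int V\,d\mu$ and $v(\mu)$ are well defined for $\mu\in\cP_2(\R^d)$, and $D(\mu)$ is finite if and only if $\Ent(\mu)$ is.

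\paragraph{The score is sub-Gaussian.} We recall a known argument; see \cite{Neg22}. For $\theta\in\R^d$,
$$1=\frac1Z\int e^{-V(x-\theta)}\,dx\ge e^{-L\norm\theta^2/2}\int e^{\inner{\nabla V}\theta}\,d\pi .$$
Multiplying by $e^{L\norm\theta^2/2}$ and averaging over $\theta\sim\cN(0,I_d/(2L))$ gives $\int e^{\norm{\nabla V}^2/(4L)}d\pi\le2^{d/2}$. By the Donsker--Varadhan inequality,
\begin{equation}\label{eq:DV}
\int\norm{\nabla V}^2d\nu\le4L\,D(\nu)+2Ld\log2\qquad\forall\nu\in\cP_2(\R^d).
\end{equation}

\paragraph{Kernel bounds.} Every $f\in\cH_0$ is $C^1$. For a unit vector $u$ we have $\partial_uf(x)=\inner f{\partial_uk(x,\cdot)}_{\cH_0}$ and $\norm{\partial_uk(x,\cdot)}_{\cH_0}^2\le\kappa$. Thus $|f(x)|\le\norm f_{\cH_0}$ and $\norm{\nabla f(x)}\le\sqrt\kappa\norm f_{\cH_0}$. Summing over components, for $g\in\cH$,
\begin{equation}\label{eq:rkhs}
\norm{g(x)}\le\hn g,\qquad\norm{\nabla g(x)}_F\le\sqrt\kappa\hn g,\qquad\hn{\xi_x}^2\le2\norm{\nabla V(x)}^2+2\kappa d .
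\end{equation}

\paragraph{Determinants.} Let $\norm A_F\le\frac12$. Since $|\operatorname{tr}A^p|\le\norm A_F^p$ for $p\ge2$,
\begin{equation}\label{eq:logdet}
|\log\det(I+A)-\operatorname{tr}A|\le\sum_{p\ge2}\frac{\norm A_F^p}{p}\le\norm A_F^2 .
\end{equation}

\section{Missing proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $\Phi_t$ be the flow map of $(g_t)$. By a change of variables,
$$D(\rho_t)-D(\rho_0)=\int\big[V(\Phi_t(z))-V(z)-\log\det\nabla\Phi_t(z)\big]\,d\rho_0(z).$$
By Liouville's formula and \eqref{eq:stein}, the time derivative of the integrand is $-\inner{g_t}{\xi_{\Phi_t(z)}}_\cH$. On bounded time intervals this is $O(1+\norm z)$. Fubini's theorem gives
$$D(\rho_t)-D(\rho_0)=-\int_0^t\inner{g_s}{v(\rho_s)}_\cH\,ds=-\tfrac12\hn{g_t}^2 .$$
Finally, $g_T=\int_0^Tv(\rho_t)\,dt=Tv(\bar\rho_T)$ and $D(\rho_T)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
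By \eqref{eq:rkhs}, $\norm{h\nabla g}_F\le\frac12$, so $I+hg$ is a $C^1$ diffeomorphism of $\R^d$. A change of variables, Assumption~\ref{asp:V} and \eqref{eq:logdet} give
\begin{align*}
D(\nu_j)-D(\nu_{j+1})&=\int\big[V(x)-V(x+hg(x))+\log\det(I+h\nabla g(x))\big]\,d\nu_j(x)\\
&\ge\int\Big[h\operatorname{div}g-h\inner{\nabla V}g-\tfrac{Lh^2}2\norm g^2-h^2\norm{\nabla g}_F^2\Big]\,d\nu_j\\
&\ge h\inner g{v(\nu_j)}_\cH-\Lambda h^2\hn g^2 .
\end{align*}
The case $j=0$ is \eqref{eq:onestep}.

Since $g$ and $\nabla g$ are bounded, all these quantities grow at most polynomially in $j$, and the series below converge absolutely. A geometric variable satisfies $\mathbb P(J>j)=(\E J)\,\mathbb P(J=j)$. Therefore
\begin{align*}
D(\nu_0)-\E D(\nu_J)&=\sum_{j\ge0}\mathbb P(J>j)\big[D(\nu_j)-D(\nu_{j+1})\big]\\
&\ge\frac\gamma h\sum_{j\ge0}\mathbb P(J=j)\big[h\inner g{v(\nu_j)}_\cH-\Lambda h^2\hn g^2\big].
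\end{align*}
By linearity of $v$, this is \eqref{eq:longstep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
The choice of $\gamma$ gives $\gamma\Lambda\le\frac14$ and $\gamma\kappa K\le\frac1{64}$. Let $E_n=D(\rho_n)+\frac\gamma2\hn{g_n}^2$. We prove by induction that $E_n\le(1+\frac1{2T})^nK$ for $n\le T$. The right hand side is at most $2K$.

Assume the bound for $n-1$, and write $g=g_{n-1}$ and $v=v(\tilde\rho_n)$. Then
$$\gamma\sqrt\kappa\hn g\le2\sqrt{\gamma\kappa K}\le\tfrac14,$$
so Lemma~\ref{lem:descent} applies with $h=\gamma/T$. By \eqref{eq:longstep} and convexity of $D$,
\begin{equation}\label{eq:pop1}
D(\tilde\rho_n)+\gamma\inner gv_\cH\le D(\rho_{n-1})+\frac{\gamma}{4T}\hn g^2\le2K .
\end{equation}

We claim that $\alpha:=\gamma\sqrt\kappa\hn v\le\frac12$. Suppose not. Apply \eqref{eq:onestep} to $\tilde\rho_n$, with field $v$ and step $(2\sqrt\kappa\hn v)^{-1}<\gamma$. Since $D\ge0$, we obtain
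$$\frac{3\hn v}{8\sqrt\kappa}\le D(\tilde\rho_n)\le2K+\gamma\hn g\hn v .$$
Multiplying by $\gamma\kappa$ gives $\frac38\alpha\le\frac1{32}+\frac14\alpha$. Hence $\alpha\le\frac14$, a contradiction.

We may therefore apply \eqref{eq:onestep} with step $\gamma$, which gives $D(\rho_n)\le D(\tilde\rho_n)-\frac34\gamma\hn v^2$. Together with \eqref{eq:pop1},
$$E_n\le D(\tilde\rho_n)+\gamma\inner gv_\cH+\frac\gamma2\hn g^2\le\Big(1+\frac1{2T}\Big)E_{n-1}.$$
This completes the induction. The quantity in the theorem equals $\hn{g_T}^2/T^2$, which is at most $4K/(\gamma T^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mathcal K(y)=D(\cN(y,I_d/L))\ge0$, so that $\mathcal K(y_0)=K_0$. Fix $n\le N$, and let $\E'$ denote expectation conditional on the first $n-1$ iterations. Write $g=g_{n-1}$, $h=h_n$ and $J=J_n$. Let $\nu_0=\cN(y_{n-1},I_d/L)$, and let $\nu_j$ and $\bar\nu$ be as in Lemma~\ref{lem:descent}. The conditional law of $x_n$ is $\bar\nu$.

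\emph{Step 1: the momentum.} The choice of $h$ gives $h\hn g^2\le d$. It also gives $h\sqrt\kappa\hn g\le\frac12$, because $\hn g^2+\kappa d^2\ge2\sqrt\kappa\,d\hn g$. Multiplying \eqref{eq:longstep} by $2/\gamma=8L$,
$$2\E'\inner g{\xi_{x_n}}_\cH\le8L\big[\mathcal K(y_{n-1})-\E'D(\nu_J)\big]+(L+2\kappa)d .$$
Let $e_n=G_n-\nabla V(x_n)$, so that $g_n=g+\xi_{x_n}-e_nk(x_n,\cdot)$. Given the past and $x_n$, the last term has mean zero and second moment at most $\sigma^2$. Expanding the square and using \eqref{eq:rkhs},
\begin{equation}\label{eq:step1}
\E'\hn{g_n}^2\le\hn g^2+8L\big[\mathcal K(y_{n-1})-\E'D(\nu_J)\big]+2\E'\norm{\nabla V(x_n)}^2+(L+4\kappa)d+\sigma^2 .
\end{equation}
Moreover, $Nv(\mu_N)=g_N+\sum_{n\le N}e_nk(x_n,\cdot)$, and the summands are martingale differences in $\cH$. Hence
\begin{equation}\label{eq:readout}
N^2\,\E\,\IS(\mu_N\mid\pi)\le2\E\hn{g_N}^2+2N\sigma^2 .
\end{equation}

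\emph{Step 2: Option II.} Here $\mathcal K(y_{n-1})=K_0$. Applying \eqref{eq:DV} to each $\nu_j$ gives
$$2\E'\norm{\nabla V(x_n)}^2\le8L\,\E'D(\nu_J)+4Ld\log2 .$$
Since $1+4\log2\le4$, inequality \eqref{eq:step1} becomes
$$\E'\hn{g_n}^2\le\hn{g_{n-1}}^2+8LK_0+4(L+\kappa)d+\sigma^2 .$$
Summing over $n$ and using \eqref{eq:readout} proves \eqref{eq:main2}. From now on we consider Option I.

\emph{Step 3: the entropy gained in transport.} Each inner step moves a point by at most $h\hn g$. Thus
$$\Big(\int\norm{x-y_{n-1}}^2d\nu_j(x)\Big)^{1/2}\le\sqrt{d/L}+jh\hn g .$$
Among distributions with a given second moment about $y_{n-1}$, the isotropic Gaussian has the largest entropy. It follows that
$$\Ent(\nu_j)-\Ent(\nu_0)\le d\log\big(1+jh\hn g\sqrt{L/d}\big).$$
Since $\E'[Jh]=\gamma=1/(4L)$, Jensen's inequality gives
$$\E'\Ent(\nu_J)-\Ent(\nu_0)\le d\log(1+t),\qquad t:=\frac{\hn g}{4\sqrt{Ld}} .$$
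Using $\log s\le\log N-1+s/N$, we have
$$2\log(1+t)\le\log(2+2t^2)\le\log(eN)+2t^2/N .$$
Therefore
\begin{equation}\label{eq:step3}
8L\big[\E'\Ent(\nu_J)-\Ent(\nu_0)\big]\le4Ld\log(eN)+\frac{\hn g^2}{2N}.
\end{equation}

\emph{Step 4: the gradient step.} All Gaussians with covariance $I_d/L$ have entropy $\Ent(\nu_0)$. So Assumption~\ref{asp:V} gives
$$\mathcal K(y_n)\le V(y_n)+\frac d2-\Ent(\nu_0)+\log Z .$$
Applied to $y_n=x_n-G_n/L$, it also gives
$$\E'V(y_n)\le\E'V(x_n)-\frac1{2L}\E'\norm{\nabla V(x_n)}^2+\frac{\sigma^2}{2L}.$$
Now $\E'V(x_n)+\log Z=\E'D(\nu_J)+\E'\Ent(\nu_J)$. Combining these three facts with \eqref{eq:step3},
\begin{equation}\label{eq:step4}
8L\,\E'\mathcal K(y_n)\le8L\,\E'D(\nu_J)-4\E'\norm{\nabla V(x_n)}^2+4\sigma^2+4Ld+4Ld\log(eN)+\frac{\hn g^2}{2N}.
\end{equation}

\emph{Step 5: the energy.} Define
$$\cE_n=\hn{g_n}^2+8L\,\mathcal K(y_n)+2\sum_{i\le n}\norm{\nabla V(x_i)}^2,\qquad c_N=9Ld\log(eN)+4\kappa d+5\sigma^2 .$$
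The three terms of $\cE_n$ are nonnegative, and $\cE_0=8LK_0$. When we add \eqref{eq:step1} and \eqref{eq:step4}, the finite quantity $\E'D(\nu_J)$ cancels, and we get
$$\E'\cE_n\le\Big(1+\frac1{2N}\Big)\cE_{n-1}+c_N .$$
Since $(1+\frac1{2N})^N\le2$, it follows that
\begin{equation}\label{eq:energybound}
\E\,\cE_n\le16LK_0+2Nc_N\qquad\text{for all }n\le N .
\end{equation}
Inserting this bound into \eqref{eq:readout} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Given the run, $v(\hat\mu)$ is an average of $N$ independent vectors with mean $v(\mu_Q)$. By \eqref{eq:rkhs},
$$\E\,\IS(\hat\mu\mid\pi)\le\E\,\IS(\mu_Q\mid\pi)+\frac1{NQ}\sum_{i\le Q}\E\hn{\xi_{x_i}}^2\le\E\,\IS(\mu_Q\mid\pi)+\frac{\E\,\cE_Q}{NQ}+\frac{2\kappa d}N .$$
Now apply \eqref{eq:main} and \eqref{eq:energybound} with $Q$ in place of $N$, and use $N\le Q$.
\end{proof}

For the lower bounds we may assume $L=1$. Indeed, the change of variables $x\mapsto\sqrt L\,x$ preserves $\operatorname{KL}$-divergences and divides both $\IS$ and $\norm{\nabla V}^2$ by $L$.

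\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
Let $\eta=\min_i\norm{\nabla V(x_i)}$. Let $I_s\ge0$ be the Stein Fisher information of $\mu$ for the kernel $e^{-s\norm{x-y}^2/2}$. For this kernel, with $r=\norm{x-y}$,
$$\inner{\xi_x}{\xi_y}_\cH=e^{-sr^2/2}\big[\inner{\nabla V(x)}{\nabla V(y)}-s\inner{\nabla V(x)-\nabla V(y)}{x-y}+sd-s^2r^2\big].$$
Let $x$ and $y$ be atoms. Polarization and the Lipschitz bound give $\inner{\nabla V(x)}{\nabla V(y)}\ge\eta^2-r^2/2$. For $s>0$, put
$$A=\eta^2+sd,\qquad t=\frac{(1+s)^2r^2}A,\qquad\theta=\frac{sA}{2(1+s)^2}.$$
Then $\inner{\xi_x}{\xi_y}_\cH\ge Ae^{-\theta t}(1-t)$. The right hand side equals $A$ when $x=y$.

Suppose $\theta\ge\log(2N)$. Since $(t-1)e^{-\theta(t-1)}\le1/(e\theta)\le1$, the right hand side is always at least $-Ae^{-\theta}\ge-A/(2N)$. If $w_i\ge0$ are the weights of $\mu$, we conclude that
$$I_s\ge A\sum_iw_i^2-\frac A{2N}\ge\frac A{2N}.$$

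Choose $s_0>0$ with $\omega([s_0,\infty))>0$. For $s\ge s_0$ we have $\theta\ge s_0^2d/(2(1+s_0)^2)$, which is at least $\log(2N)$ for a suitable $C$. As $\IS$ is linear in the kernel,
\[
\IS(\mu\mid\pi)=\int I_s\,d\omega(s)\ge\omega([s_0,\infty))\,\frac{\eta^2+s_0d}{2N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d_0$ and $\lambda$ be given by Lemma~\ref{lem:hard} below. For $C$ large, $d\ge d_0$ and Lemma~\ref{lem:atoms} applies.

Suppose first that $K\le d_0\log(1/\lambda)$. Then $K/(Q\log^3(eQ))$ is bounded by a universal constant. The claim follows from Lemma~\ref{lem:atoms} with $V(x)=\norm x^2/2$.

Otherwise, take the random potential $U$ of Lemma~\ref{lem:hard} with $\Delta=K/2$, and put
$$V(x,x')=U(x)+\tfrac12\norm{x'}^2\qquad\text{on }\R^{d_0}\times\R^{d-d_0}.$$
The gradient of $V$ is $1$-Lipschitz. Since $U-\frac\lambda2\norm\cdot^2$ has oscillation at most $\Delta$,
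$$\KL(\cN(0,I_d)\mid\pi)\le\Delta+\KL\big(\cN(0,I_{d_0})\mid\cN(0,I_{d_0}/\lambda)\big)\le\Delta+\frac{d_0}2\log\frac1\lambda\le K .$$
So $V\in\mathcal V(d,1,K)$. A query to $V$ can be answered with one query to $U$. Hence, with probability at least $\frac12$, all atoms of the output satisfy $\norm{\nabla V}^2\ge K/(2C_0Q\log^3(eQ))$. Lemma~\ref{lem:atoms} gives the claimed bound on average over $U$, and therefore for at least one $U$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
The two upper bounds follow from \eqref{eq:main} and \eqref{eq:main2} with $y_0=0$ and $\sigma=0$. The lower bounds are trivial if $N_\star>M$. If $N_\star\le M$, Theorem~\ref{thm:lower} applies with $Q=N=N_\star$. It gives $N_\star\ge cLd/\varepsilon$ and $N_\star^2\log^3(eM)\ge cLK/\varepsilon$.
\end{proof}

\section{The hard potentials}

The instance hides a chain of random directions, as in \cite{CDHS20}. To keep the dimension small, the same coordinates are reused in the manner of a binary counter.

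\begin{lemma}\label{lem:hard}
There is a universal constant $C_0$ such that, for every $Q\ge1$, there are $d_0\le C_0\log^2(eQ)$ and $\lambda\in[(C_0\log^2(eQ))^{-1},1]$ with the following property. For every $\Delta>0$ there is a random smooth function $U$ on $\R^{d_0}$, drawn from a finite family, such that:
\begin{enumerate}
\item $\nabla U$ is $1$-Lipschitz, and $-\Delta\le U(x)-\frac\lambda2\norm x^2\le0$ for all $x$;
\item if a randomized algorithm makes at most $Q$ queries to $U$ and returns at most $Q$ points, then with probability at least $\frac12$ all these points satisfy $\norm{\nabla U}^2\ge\Delta/(C_0Q\log^3(eQ))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $C$ denotes universal constants. Fix smooth nonincreasing functions $a,\ell:[0,\infty)\to[0,1]$ and $b:[0,\infty)\to[0,6]$ such that
\begin{itemize}
\item $a=1$ on $[0,\frac14]$ and $a=0$ on $[\frac38,\infty)$;
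\item $\ell=1$ on $[0,\frac38]$ and $\ell=0$ on $[\frac12,\infty)$;
\item $b$ is constant on $[0,\frac18]$, $b'\le-2$ on $[\frac14,2]$, and $b=0$ on $[3,\infty)$.
\end{itemize}

\emph{Step 1: construction.} Fix an integer $m\ge1$, and put $n_p=3\cdot2^p-2$ and $\Delta_p=(6+12p)2^p$. To each list of $n_p$ unit vectors in $\R^m$ we attach a pair $(F,\chi)$ of functions on $(\R^m)^{2p+1}$, by recursion on the level $p$.

For $p=0$ and the list $(u)$, let $r=\norm{z-u}$, $F(z)=-b(r)$ and $\chi(z)=a(r)$.

For $p\ge1$, split the list as $(\mathbf u^-,u,\mathbf u^+,\tilde u)$, where $\mathbf u^\pm$ have length $n_{p-1}$. Let $(F^\pm,\chi^\pm)$ be the pairs attached to $\mathbf u^\pm$. Write $x=(y,z,\tilde z)$ with $z,\tilde z\in\R^m$, and let
$$w=2^{p/2},\qquad r=\norm{z/w-u},\qquad\tilde r=\norm{\tilde z/w-\tilde u}.$$
Define $\chi(x)=a(\tilde r)$ and
\begin{equation}\label{eq:F}
\begin{aligned}
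F(x)={}&(1-a(r))F^-(y)+a(r)\big(F^+(y)-\Delta_{p-1}\big)\\
&-w^2\big[\ell(r)+(1-\ell(r))\chi^-(y)\big]b(r)-w^2a(r)\chi^+(y)b(\tilde r).
\end{aligned}
\end{equation}
Informally, $\chi=1$ marks a solved instance. Solving $F^-$ pulls $z$ towards $wu$, which replaces $F^-$ by the fresh instance $F^+$. Solving $F^+$ then pulls $\tilde z$ towards $w\tilde u$.

\emph{Step 2: size and smoothness.} Since $\Delta_p=2\Delta_{p-1}+12w^2$, induction gives $-\Delta_p\le F\le0$.

The functions $a,\ell,b$ are constant near $0$ and near infinity. So each factor in the second line of \eqref{eq:F}, apart from $w^2$, is smooth and bounded, with gradient at most $C/w$ and Hessian at most $C/w^2$ in operator norm, uniformly in $m$. Let $A_p$ and $B_p$ be the suprema of $\norm{\nabla F}$ and $\norm{\nabla^2F}_{op}$ over all points and all lists. The first line of \eqref{eq:F} is a convex combination, so the product rule gives
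$$A_p\le A_{p-1}+\frac{C\Delta_{p-1}}w+Cw,\qquad B_p\le B_{p-1}+\frac{CA_{p-1}}w+\frac{C\Delta_{p-1}}{w^2}+C .$$
The first recursion yields $A_p\le C(p+1)2^{p/2}$. The second then yields $1+B_p\le C_1(p+1)^2$ for a universal $C_1\ge1$.

\emph{Step 3: the gradient is large until the instance is solved.} Let $W(x)=\frac12\norm x^2+F(x)$. We claim that
\begin{equation}\label{eq:large}
\chi(x)<1,\quad\theta\ge0\qquad\Longrightarrow\qquad\norm{\nabla(W-\theta\chi)(x)}\ge1 .
\end{equation}
We use the following observation. Write $z=w(u+re)$ with $\norm e=1$ and $r>\frac14$. The derivative of $\frac12\norm z^2-w^2b(r)$ in the direction $e$ is
\begin{equation}\label{eq:radialder}
w\big(r+\inner ue-b'(r)\big)\ge w\big(r-1-b'(r)\big)\ge w\ge1 .
\end{equation}
Adding a nondecreasing function of $r$ preserves this bound. With $w=1$, this proves \eqref{eq:large} for $p=0$.

Let $p\ge1$ and $\chi(x)<1$, so that $\tilde r>\frac14$. There are three cases.
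\begin{itemize}
\item Suppose $r\le\frac14$. Up to terms that depend only on $z$, the function $W-\theta\chi$ equals
$$\tfrac12\norm y^2+F^+(y)-w^2\chi^+(y)b(\tilde r)+\tfrac12\norm{\tilde z}^2-\theta a(\tilde r).$$
If $\chi^+(y)=1$, apply \eqref{eq:radialder} in the variable $\tilde z$. If $\chi^+(y)<1$, apply the induction hypothesis in the variable $y$, with coefficient $w^2b(\tilde r)\ge0$.

\item Suppose $r>\frac14$, and either $r\le\frac38$ or $\chi^-(y)=1$. Then the square bracket in \eqref{eq:F} equals $1$ and has zero derivative in $r$. The remaining dependence of $F$ on $z$ is through
$$a(r)\big(F^+(y)-\Delta_{p-1}-F^-(y)-w^2\chi^+(y)b(\tilde r)\big).$$
The second factor is nonpositive, so this is nondecreasing in $r$. Apply \eqref{eq:radialder} in the variable $z$.

\item Suppose $r>\frac38$ and $\chi^-(y)<1$. Then $a(r)=0$, and the terms that depend on $y$ are
$$\tfrac12\norm y^2+F^-(y)-w^2(1-\ell(r))b(r)\chi^-(y).$$
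Apply the induction hypothesis in the variable $y$.
\end{itemize}
This proves \eqref{eq:large}.

\emph{Step 4: the chain property.} Denote the list by $(u_1,\dots,u_n)$, where $n=n_p$. Unrolling the recursion gives
$$F(x)=\Psi(r_1(x),\dots,r_n(x)),\qquad\chi(x)=a(r_n(x)),\qquad r_i(x)=\norm{P_ix-u_i}.$$
Here $P_i$ extracts and rescales one block of $x$. Neither $P_i$ nor $\Psi$ depends on the list.

We claim that, for $i\ge2$, the function $\Psi$ does not depend on $r_i$ in the region $\{r_{i-1}>\frac12,\ r_i>\frac12\}$. We check this in \eqref{eq:F}, by induction on $p$.
\begin{itemize}
\item If $u_i$ is an entry of $\mathbf u^\pm$ other than the first, the induction hypothesis applies to $F^\pm$. The function $\chi^\pm$ either does not involve $r_i$ or vanishes.
\item If $u_i$ is the entry $u$, then $\chi^-=a(r)=\ell(r)=0$, so $F=F^-$.
\item If $u_i$ is the first entry of $\mathbf u^+$, then $a(r)=0$, so $F^+$ and $\chi^+$ do not appear.
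\item If $u_i$ is the entry $\tilde u$, then $\chi^+=0$, so $\tilde r$ does not appear.
\end{itemize}
Put $F^{(t)}=\Psi(r_1,\dots,r_t,3,\dots,3)$. This function depends only on $u_1,\dots,u_t$. By the claim and the continuity of the $r_i$,
\begin{equation}\label{eq:chain}
r_i(x)>\tfrac12\ \text{ for all }i\ge t\qquad\Longrightarrow\qquad F=F^{(t)}\text{ in a neighborhood of }x .
\end{equation}

\emph{Step 5: hiding the directions.} Take $p=\lceil\log_2Q\rceil+1$, so that $Q<n\le12Q$, and take $m=\lceil3\log(26Q^2)\rceil$. Draw $u_1,\dots,u_n$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. For a fixed $\zeta\in\R^m$, the event $\norm{\zeta-u_i}\le\frac12$ forces $\zeta\ne0$ and $\inner{u_i}{\zeta/\norm\zeta}\ge\sqrt3/2$. By Hoeffding's inequality it has probability at most $e^{-3m/8}$.

Fix the internal randomness of an algorithm that queries $W$. Run it against a modified oracle that answers the $t$-th query using $\frac12\norm\cdot^2+F^{(t)}$. In this run, the $t$-th query point $q_t$ depends only on $u_1,\dots,u_{t-1}$, and the output depends only on $u_1,\dots,u_Q$. Consider the event that $r_i(q_t)>\frac12$ for all $t$ and all $i\ge t$, and that $r_n>\frac12$ at every output point. By a union bound, it fails with probability at most
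$$(Qn+Q)e^{-3m/8}\le13Q^2e^{-3m/8}\le\tfrac12 .$$
On this event, \eqref{eq:chain} shows by induction on $t$ that the modified run coincides with the true run. Every output point then has $\chi=0$, and hence $\norm{\nabla W}\ge1$ by \eqref{eq:large}.

\emph{Step 6: scaling.} Let $d_0=(2p+1)m$ and $\lambda=1/(C_1(p+1)^2)$. Define $R>0$ by $\lambda R^2\Delta_p=\Delta$, and put $U(x)=\lambda R^2W(x/R)$. The first assertion of the lemma follows from Step 2. Queries to $U$ and to $W$ are equivalent. So by Step 5, with probability at least $\frac12$, every output point satisfies
\[
\norm{\nabla U}^2\ge\lambda^2R^2=\frac{\lambda\Delta}{\Delta_p}\ge\frac{\Delta}{C_0Q\log^3(eQ)} .\qedhere
\]
\end{proof}

\end{document}
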